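# THE LARGEST ANCHOR-INDEPENDENT SPEED-UP OF A CONSTANT-STEP INERTIAL SCHEME FOR SPLIT VARIATIONAL INCLUSION PROBLEMS IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask how much the shrinking factor $1-\beta_n$ in the inertial scheme of Phairatchatniyom et al. can accelerate the iteration of Byrne et al. on one fixed problem. The factor pulls the iterates toward a point, called the anchor. We consider problems in $\mathbb R^d$ with a unique solution on which the unanchored iteration does not converge linearly. The step size is constant, and the weights satisfy $\beta_n\to0$, $\liminf n\beta_n>0$ and $\beta_{n+1}/\beta_n\to1$. Let $d\ge2$, $m=\lfloor d/2\rfloor$ and $\sigma\ge1$. We prove that the problem and the weights can be chosen so that, for every anchor, the error after $n$ anchored steps is of smaller order than the error after $n^\sigma$ unanchored steps if and only if
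$$\sigma\le \frac{2m}{(m+1)^{1+1/m}}.$$
Such a gain therefore first becomes possible in dimension eight. For larger $\sigma$, the anchors that give the gain lie in a half-space. For split feasibility and split minimization problems with step size at most $1/\|A\|^2$, they lie in a half-space in every finite dimension, already for $\sigma=1$.

**MSC:** 47H05, 47H09, 47J25, 65J15

**Keywords:** Split variational inclusion problem, Inertial method, Halpern iteration, Lower bound, Critical dimension

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $B_1$ and $B_2$ be maximal monotone operators on them, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The *split variational inclusion problem* [8, 14] is:
$$\text{Find } x^*\in H_1 \text{ such that } 0\in B_1(x^*) \text{ and } 0\in B_2(Ax^*). \tag{1.1}$$
We write $\Omega$ for its solution set and $J_\lambda^B=(I+\lambda B)^{-1}$ for the resolvent. The basic method for (1.1) is due to Byrne et al. [8]: for $\lambda>0$ and $0<\gamma<2/\|A\|^2$, compute
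$$z_{n+1}=Tz_n,\qquad T:=J_\lambda^{B_1}\big(I-\gamma A^*(I-J_\lambda^{B_2})A\big). \tag{1.2}$$

Phairatchatniyom et al. [16] combined (1.2) with a modified inertial step. For a constant step size their scheme is
$$\begin{cases} w_n=(1-\beta_n)\big[x_n+\theta_n(x_n-x_{n-1})\big],\\ x_{n+1}=Tw_n.\end{cases} \tag{1.3}$$
They proved strong convergence to $P_\Omega(0)$. They also asked whether the modified step is faster, and reported experiments in which it needs fewer iterations than (1.2). The factor $1-\beta_n$ pulls the iterates toward the origin, which is an *anchor* in the sense of Halpern [12]. In [16, Example 5.1] the solution is the origin itself. It is therefore natural to ask what the factor can achieve when the anchor carries no information about the solution.

Worst-case theory suggests a large gain. The residual of the proximal point method has worst-case order $n^{-1/2}$, attained by a plane rotation that depends on $n$ (Gu and Yang [10]). Anchoring improves this to $O(1/n)$, as shown by Sabach and Shtern [17] and Lieder [13]; see Boţ and Nguyen [7] for flows. Park and Ryu [15] proved the matching lower bound. In this sense $n$ anchored steps are worth $n^2$ unanchored steps, even in the plane. However, the bad problem changes with $n$, and the residual is not the error.

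For the distance to the solution set, rates under Hölder error bounds were obtained by Borwein, Li and Tam [6] without an anchor and, very recently, by Barros et al. [3] with one. These are separate upper bounds, so they do not compare the two sequences. The closest comparisons on individual problems that we know concern linear regression. Following Ali, Kolter and Tibshirani [1], Wu et al. [18] showed that the risk of gradient descent is within a constant factor of that of ridge regression. In the opposite direction, (1.2) may fail to converge in norm in infinite dimensions [11], where the anchored scheme does converge.

This leaves the following questions in $\mathbb R^d$.

1. Is there a single problem on which the anchored scheme has an error of smaller order than (1.2), wherever the anchor is placed?
2. If so, how large can $\sigma\ge1$ be in the relation
$$\|x_n-x^*\|=o\big(\|z_{\lceil n^\sigma\rceil}-x^*\|\big)\,? \tag{1.4}$$

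We answer both questions for problems with a unique solution on which (1.2) does not converge linearly. Both methods use the same constant step size, and the weights $\beta_n\in(0,1)$ satisfy
$$\lim_{n\to\infty}\beta_n=0,\qquad \liminf_{n\to\infty}n\beta_n>0,\qquad \lim_{n\to\infty}\frac{\beta_{n+1}}{\beta_n}=1. \tag{1.5}$$
All four sequences of weights tested in [16] satisfy (1.5). Put $m=\lfloor d/2\rfloor$, $\sigma_0=0$ and
$$\sigma_m:=\max_{K\ge1}\frac{2(1-K^{-m})}{K}=\frac{2m}{(m+1)^{1+1/m}}\qquad(m\ge1). \tag{1.6}$$
The maximum is attained when $K^m=m+1$. We show that, in this setting, (1.4) can hold for every anchor exactly when $\sigma\le\sigma_m$. The sequence $\sigma_m$ increases to $2$. Since $6^3<4^4$ and $8^4>5^5$, we have $\sigma_3<1<\sigma_4$. Thus the answer to the first question is negative for $d\le7$ and positive for $d\ge8$, and the quadratic gain is not reached in any finite dimension.

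TABLE 1. The critical exponent, rounded to two decimals.

| $d$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | 10, 11 | 100, 101 |
|---|---|---|---|---|---|---|
| $\sigma_m$ | 0.50 | 0.77 | 0.94 | 1.07 | 1.16 | 1.81 |

The dimension enters as follows. If every anchor gives a gain, then $\{z_n\}$ must keep circling the solution, at frequencies that tend to zero. Each rotation occupies a plane over a range of radii. Rotations with separated frequencies and overlapping ranges need almost orthogonal planes, and there is room for only $m$ of these. The link between nonexpansive orbits and almost periodic motions is classical; see Dafermos and Slemrod [9]. We need a quantitative form of it along an orbit that tends to a point.

The paper is organized as follows. Section 2 recalls known facts and proves two lemmas on orbits. Section 3 contains the lower bound and the matching construction. Section 4 treats split feasibility and split minimization problems. Section 5 gives examples that delimit the results, and Section 6 concludes.

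## 2. Preliminaries

From now on $H_1=\mathbb R^d$, the Hilbert space $H_2$ is arbitrary, and $\Omega=\{x^*\}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and on the sequences considered, but not on the running indices. The inner product of $\mathbb C^d$ is linear in its first argument.

**Lemma 2.1.** ([8]; see also [4, Chapters 4 and 5]) *The mapping $T$ in (1.2) is averaged, and its only fixed point is $x^*$. In particular, $T$ is nonexpansive, and there is $\kappa>0$ such that*
$$\|Tx-x^*\|^2\le\|x-x^*\|^2-\kappa\|x-Tx\|^2\qquad(x\in\mathbb R^d). \tag{2.1}$$
*For every $z_0$, the sequence $\|z_n-x^*\|$ is nonincreasing and tends to $0$.*

**Lemma 2.2.** [5, Lemma 2.3] *Let $f$ be proper, lower semicontinuous and convex on $\mathbb R^d$, and let $h$ be convex with a $1$-Lipschitz gradient. Put $\Phi=\lambda f+h$ and $U=J_\lambda^{\partial f}(I-\nabla h)$. Then, for all $v,w$,*
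$$2\Phi(Uw)+\|Uw-v\|^2\le2\Phi(v)+\|w-v\|^2 .$$

In the rest of this section we translate the problem so that $x^*=0$, and we fix an orbit $\{z_n\}$ of $T$.

**Definition 2.3.** A *block* of radius $r>0$ and length $N$ is a set $W$ of $N$ consecutive indices such that $r\le\|z_n\|\le2r$ for $n\in W$. For $\xi\in\mathbb R$ we put
$$u_W(\xi)=\frac1N\sum_{n\in W}e^{-\mathrm in\xi}z_n,\qquad u_W^+(\xi)=\frac1N\sum_{n\in W}e^{-\mathrm in\xi}z_{n+1}.$$

Both vectors have norm at most $2r$. Shifting the summation index gives
$$\|u_W^+(\xi)-e^{\mathrm i\xi}u_W(\xi)\|\le 4r/N. \tag{2.2}$$

**Lemma 2.4.** *Let $c_d=3^{-d}/36$. For every block $W$ of radius $r$ and length $N$ there is $\omega\in[0,\pi]$ such that*
$$\|u_W(\omega)\|\ge c_dr\qquad\text{and}\qquad\omega\le CN^{-1/2},$$
*where $C$ depends only on $d$ and $\kappa$.*

*Proof.* Denote the points of the block by $y_0,\dots,y_{N-1}$, and put $R(h)=\sum_{j=0}^{N-1-h}\langle y_j,y_{j+h}\rangle$. The ball of radius $2r$ can be covered by $9^d$ balls of radius $r/2$. One of them contains $y_j$ for at least $N/(20\cdot9^d)$ indices $j\in[0,N/20]$. Let $k$ be the least of these indices and let $k+h$ be any of them.

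By nonexpansiveness, $\|y_{j+h}-y_j\|\le r$ for $k\le j\le N-1-h$. For these $j$ we have $\langle y_j,y_{j+h}\rangle\ge r^2/2$. Hence
$$R(h)\ge(N-h-k)\frac{r^2}2-4kr^2\ge\frac{Nr^2}4 .$$
The function $P(\xi)=N^2\|u_W(\xi)\|^2=\sum_{|h|<N}R(|h|)e^{\mathrm ih\xi}$ is even and nonnegative, and its mean is $R(0)\le4Nr^2$. By Parseval's identity,
$$\frac{N}{20\cdot9^d}\cdot\frac{N^2r^4}{16}\le\frac1{2\pi}\int_{-\pi}^{\pi}P(\xi)^2\,d\xi\le4Nr^2\max P .$$
This gives the first inequality at a maximizer $\omega\in[0,\pi]$ of $P$.

By (2.1), $\sum_{n\in W}\|z_{n+1}-z_n\|^2\le4r^2/\kappa$. Thus $\|u_W^+(\omega)-u_W(\omega)\|\le2r/\sqrt{\kappa N}$. Together with (2.2), this yields
$$\frac{2\omega}\pi c_dr\le|e^{\mathrm i\omega}-1|\,\|u_W(\omega)\|\le\frac{2r}{\sqrt{\kappa N}}+\frac{4r}N,$$
which proves the second inequality. ∎

**Lemma 2.5.** *Let $W,W'$ be blocks, possibly equal, with radii $r,r'$ and lengths $N,N'$. For all real $\xi,\xi'$,*
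$$|e^{\mathrm i\xi}-e^{\mathrm i\xi'}|\,\big|\langle u_W(\xi),u_{W'}(\xi')\rangle\big|\le16(r+r')\Big(\frac rN+\frac{r'}{N'}\Big).$$

*Proof.* Put $g_{kl}=\langle z_{k+1},z_{l+1}\rangle-\langle z_k,z_l\rangle$ and $b_k=\|z_k\|^2-\|z_{k+1}\|^2\ge0$. Since $T$ is nonexpansive,
$$b_k+b_l+2g_{kl}=\|z_k-z_l\|^2-\|z_{k+1}-z_{l+1}\|^2\ge0 .$$
Hence $|g_{kl}|\le g_{kl}+b_k+b_l$. Let $\mathbb E$ denote the mean over $(k,l)\in W\times W'$, and put $\Delta=8rr'(1/N+1/N')$. We have
$$\mathbb E\big[e^{-\mathrm ik\xi+\mathrm il\xi'}g_{kl}\big]=\langle u_W^+(\xi),u_{W'}^+(\xi')\rangle-\langle u_W(\xi),u_{W'}(\xi')\rangle .$$
By (2.2), this differs from $(e^{\mathrm i(\xi-\xi')}-1)\langle u_W(\xi),u_{W'}(\xi')\rangle$ by at most $\Delta$. In particular, the choice $\xi=\xi'=0$ gives $\mathbb Eg_{kl}\le\Delta$. Telescoping gives $\mathbb E(b_k+b_l)\le4r^2/N+4r'^2/N'$. Therefore the left side of the asserted inequality is at most
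$$\Delta+\mathbb E|g_{kl}|\le2\Delta+\frac{4r^2}N+\frac{4r'^2}{N'},$$
and the lemma follows. ∎

## 3. Main Results

In this section, we first write the scheme of [16] with its anchor displayed. We then prove the lower bound and show that it is attained.

---

**Algorithm 1** The modified inertial scheme with anchor $a\in\mathbb R^d$

**Initialization:** Take $x_0,x_1\in\mathbb R^d$, $\theta\in[0,1)$, weights $\{\beta_n\}$ satisfying (1.5), and positive numbers $\epsilon_n=o(\beta_n)$.

**Step 1:** Put $\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$, with $\theta_n=\theta$ if $x_n=x_{n-1}$, and compute
$$w_n=\beta_na+(1-\beta_n)\big[x_n+\theta_n(x_n-x_{n-1})\big].$$

**Step 2:** Compute $x_{n+1}=Tw_n$, increase $n$ by one, and return to Step 1.

---

**Remark 3.1.** For $a=0$ this is (1.3). For general $a$, the sequence $\{x_n-a\}$ is generated by (1.3) for the translated operators $B_1(\cdot+a)$ and $B_2(\cdot+Aa)$. Translation does not affect the speed of (1.2). So varying the anchor is the same as varying the position of the problem relative to the origin.

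**Definition 3.2.** Fix the problem, the parameters $\lambda,\gamma,\{\beta_n\}$, and an orbit $\{z_n\}$ of (1.2).

1. The orbit is *slow* if it does not converge R-linearly, that is, if $\limsup_{n\to\infty}\|z_n-x^*\|^{1/n}=1$.
2. For $\sigma\ge1$, the set $F_\sigma$ consists of the anchors $a$ for which Algorithm 1 satisfies (1.4) for at least one choice of $x_0,x_1,\theta$ and $\{\epsilon_n\}$. This choice may depend on $a$ and on the problem.

We now state the main theorems. Recall that $m=\lfloor d/2\rfloor$.

**Theorem 3.3.** *Let $H_1=\mathbb R^d$, $\Omega=\{x^*\}$, $\lambda>0$ and $0<\gamma<2/\|A\|^2$. Let $\{\beta_n\}$ satisfy (1.5), and let $\{z_n\}$ be a slow orbit of (1.2). If $\sigma\ge1$ and $\sigma>\sigma_m$, then there is $v\ne0$ such that*
$$F_\sigma\subset\{a:\langle a-x^*,v\rangle\le0\}. \tag{3.1}$$
*Equivalently, every run of Algorithm 1 with $\langle a-x^*,v\rangle>0$ satisfies*
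$$\limsup_{n\to\infty}\frac{\|x_n-x^*\|}{\|z_{\lceil n^\sigma\rceil}-x^*\|}>0 .$$
*For $d\le7$ this applies with $\sigma=1$.*

**Theorem 3.4.** *Let $d\ge8$ and $\lambda>0$. There is a Lipschitz monotone operator $B_1$ on $\mathbb R^d$ such that (1.1), with $A=I$ and $B_2=0$, has a unique solution $x^*$ and the following property. For every $z_0$ outside a union of $m$ affine subspaces of codimension two, the orbit $\{z_n\}$ is slow, and every run of Algorithm 1 with $\beta_n=1/(n+2)$ and $\epsilon_n=O(\beta_n^2)$ satisfies*
$$\|x_n-x^*\|=o\big(\|z_{\lceil n^{\sigma_m}\rceil}-x^*\|\big).$$
*Here $a,x_0,x_1$ and $\theta\in[0,1)$ are arbitrary. Moreover, $\|x_n-x^*\|/\|z_n-x^*\|=O(n^{-c})$ for some $c>0$.*

The parameters in Theorem 3.4 include the choice $\beta_n=1/(n+2)$, $\epsilon_n=\beta_n^3$ used in [16].

We prove Theorem 3.3 by contradiction. In the next three lemmas we put $p=1/\sigma\le1$ and assume:

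> **(H)** $x^*=0$, the orbit $\{z_n\}$ is slow, and (3.1) fails for every $v\ne0$.

By compactness of the unit sphere, (H) gives a finite set $E\subset F_\sigma$ and $\delta>0$ such that $\max_{a\in E}\langle a,v\rangle\ge2\delta\|v\|$ for all $v$. For each $a\in E$, fix a run $\{x_k^a\},\{w_k^a\}$ satisfying (1.4), and define $a_k$ by
$$w_k^a=x_k^a+\beta_ka_k .$$
Then $\|a_k-a\|\le\|x_k^a\|+\epsilon_k/\beta_k\to0$. Hence there are $M\ge\delta$ and $k_0$ such that $\|a_k\|\le M$ for all $a\in E$ and $k\ge k_0$, and
$$\text{for every } v \text{ there is } a\in E \text{ with } \langle a_k,v\rangle\ge\delta\|v\| \text{ for all } k\ge k_0 . \tag{3.2}$$

**Lemma 3.5.** *Under (H), $\|x_k^a\|+\|w_k^a\|=o(\|z_{\lceil k^\sigma\rceil}\|)$ for every $a\in E$.*

*Proof.* Put $d_k=\max_{a\in E}(\|x_k^a\|+\|x_{k+1}^a\|)$. Since $\|z_n\|$ is nonincreasing, $d_k=o(\|z_{\lceil k^\sigma\rceil}\|)$, and in particular $d_k=o(\|z_k\|)$. Call $k\ge k_0$ *exceptional* if $d_k\le\delta\beta_k/4$. As $\|w_k^a\|\le d_k+M\beta_k$, it suffices to show that only finitely many indices are exceptional.

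Put $R=M^2/\delta$, let $k\ge k_0$ and let $\|v\|\ge R\beta_k$. With $a$ as in (3.2),
$$\|v-\beta_ka_k\|^2\le\|v\|^2-2\delta\beta_k\|v\|+M^2\beta_k^2\le\big(\|v\|-\delta\beta_k/2\big)^2 .$$
Also $\|Tv\|\le\|v-w_k^a\|+\|x_{k+1}^a\|\le\|v-\beta_ka_k\|+d_k$. Thus, for exceptional $k$,
$$\|Tv\|\le\|v\|-\delta\beta_k/4\qquad\text{whenever }\|v\|\ge R\beta_k . \tag{3.3}$$

Let $k$ be large and exceptional. If $\|z_{k-1}\|\ge R\beta_k$, then (3.3) applies to every $z_n$ with $\lfloor k/2\rfloor\le n<k$ and gives $\|z_{\lfloor k/2\rfloor}\|\ge\delta k\beta_k/8$. This is impossible for large $k$, by (1.5) and $z_n\to0$. Hence $\|z_{k-1}\|<R\beta_k\le2R\beta_{k-1}$. Since $d_{k-1}=o(\|z_{k-1}\|)$, the index $k-1$ is exceptional as well.

Suppose that infinitely many indices are exceptional. By backward induction, all indices from some $k_1$ onward are exceptional. We may assume that $\beta_{k-1}\le2\beta_k$ for $k>k_1$. Given $0<\|v\|<R\beta_{k_1}$, let $k>k_1$ be the first index with $R\beta_k\le\|v\|$. Then $\|v\|<R\beta_{k-1}\le2R\beta_k$, and (3.3) gives
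$$\|Tv\|\le\Big(1-\frac{\delta}{8R}\Big)\|v\| .$$
So $\{z_n\}$ converges linearly, contrary to (H). ∎

**Lemma 3.6.** *Under (H), there are $C>0$ and $\eta_n\to0$ such that the following holds for all large $n$. If $\|v\|\le\|z_n\|$, $D\ge0$ and*
$$\|Tw-v\|^2\le\|w-v\|^2+D\qquad\text{whenever }\|w\|\le\|z_n\|, \tag{3.4}$$
*then $\|v\|\le\eta_n\|z_n\|+Cn^pD$.*

*Proof.* Put $r=\|z_n\|$ and $N=\lceil n^p\rceil$. Choose $a$ for $v$ by (3.2), and omit the superscript $a$. For $k\ge N$ we have $\lceil k^\sigma\rceil\ge n$. So Lemma 3.5 gives $\|x_k\|+\|w_k\|\le\eta'_nr$, where $\eta'_n\to0$ does not depend on $v$. Take $n$ so large that $\eta'_n\le1$ and $N\ge k_0$. For $k\ge N$,
$$\begin{aligned}\|x_{k+1}-v\|^2-\|x_k-v\|^2&\le D+\beta_k\langle a_k,w_k+x_k-2v\rangle\\&\le D+\beta_k\big(M\eta'_nr-2\delta\|v\|\big).\end{aligned}$$
Summing over $N\le k<2N$, we obtain
$$\big(2\delta\|v\|-M\eta'_nr\big)\sum_{k=N}^{2N-1}\beta_k\le4r^2+ND .$$
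By (1.5), the sum on the left is bounded below by a positive constant. Since $r\to0$ and $N\le2n^p$, the lemma follows. ∎

**Lemma 3.7.** *Assume (H).*

(1) *For all large $n$ and all integers $\ell\ge1$,*
$$\Big\|\frac1\ell\sum_{j=n}^{n+\ell-1}z_j\Big\|\le\eta_n\|z_n\|+\frac{Cn^p\|z_n\|^2}{\ell}. \tag{3.5}$$

(2) *For every large integer $\nu$ there is a block $W_\nu\subset[2^\nu,2^{\nu+1})$ of radius $r_\nu=2^{-\alpha_\nu}$ and length $N_\nu$ such that*
$$N_\nu\ge\frac{2^\nu}{2\alpha_\nu^2},\qquad r_\nu2^{p\nu}\ge c. \tag{3.6}$$
*The positive integers $\alpha_\nu$ are nondecreasing, and both $\alpha_\nu$ and $N_\nu$ tend to infinity.*

*Proof.* (1) We use the averaging argument familiar from the nonlinear ergodic theorem [2]. Let $v$ be the mean in (3.5), and let $\|w\|\le\|z_n\|$. Summing the inequalities $\|Tw-z_{j+1}\|^2\le\|w-z_j\|^2$ and using $\|Tw-z_n\|\le2\|z_n\|$, we get
$$\sum_{j=n}^{n+\ell-1}\|Tw-z_j\|^2\le\sum_{j=n}^{n+\ell-1}\|w-z_j\|^2+4\|z_n\|^2 .$$
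The difference $\frac1\ell\sum_j\|y-z_j\|^2-\|y-v\|^2$ does not depend on $y$. Hence (3.4) holds with $D=4\|z_n\|^2/\ell$, and Lemma 3.6 applies.

(2) A slow orbit never reaches $0$. So, for large $\nu$, the conditions $2^{-\alpha}<\|z_n\|\le2^{1-\alpha}$, $\alpha=1,2,\dots$, divide the integers of $[2^\nu,2^{\nu+1})$ into blocks. As $\sum_\alpha1/(2\alpha^2)<1$, one of these satisfies the first inequality in (3.6). The sequence $\alpha_\nu$ is nondecreasing and unbounded because $\|z_n\|$ decreases to $0$. Taking $\ell=1$ in (3.5) gives $n^p\|z_n\|\ge c$, which proves the second inequality. In particular $\alpha_\nu=O(\nu)$, so $N_\nu\to\infty$. ∎

*Proof of Theorem 3.3.* Translate so that $x^*=0$, and suppose that (H) holds. We show that $m\ge1$ and $\sigma\le\sigma_m$. Let $\omega_\nu$ be the frequency that Lemma 2.4 assigns to $W_\nu$. Then $\omega_\nu\le CN_\nu^{-1/2}\to0$.

**Step 1. The size of the frequencies.** Put $\ell=\lceil\Lambda r_\nu2^{p\nu}\rceil$, where $\Lambda$ is a constant. By (3.5), we can fix $\Lambda$ so that, for large $\nu$, every mean of $\ell$ consecutive points of the block has norm at most $c_dr_\nu/4$. By (3.6) and $p\le1$,
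$$\ell\le Cr_\nu2^{p\nu},\qquad \ell/N_\nu\le C\alpha_\nu^22^{-\alpha_\nu}\to0 .$$
Cut $W_\nu$ into consecutive pieces of length $\ell$ and a shorter remainder. On each piece, $e^{-\mathrm in\omega_\nu}$ differs from its first value by at most $\ell\omega_\nu$. Therefore
$$c_dr_\nu\le\|u_{W_\nu}(\omega_\nu)\|\le\frac{c_dr_\nu}4+2r_\nu\ell\omega_\nu+\frac{2r_\nu\ell}{N_\nu}.$$
It follows that $\ell\omega_\nu\ge c_d/4$ for large $\nu$. Put $\varphi_\nu=\log_2(1/\omega_\nu)$. Since $\alpha_\nu=O(\nu)$, our upper and lower bounds on $\omega_\nu$ become
$$\frac\nu2-o(\nu)\le\varphi_\nu\le p\nu-\alpha_\nu+C . \tag{3.7}$$

**Step 2. At most $m$ separated frequencies at each radius.** Define
$$I_\nu=[\alpha_\nu,\bar\alpha_\nu],\qquad\bar\alpha_\nu=\alpha_\nu+\nu-\varphi_\nu-3\log_2\alpha_\nu .$$
By (3.7), for large $\nu$,
$$(2-o(1))\alpha_\nu\le\bar\alpha_\nu\le2\nu . \tag{3.8}$$
If $y\in I_\nu$, then (3.6) gives
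$$r_\nu\ge2^{-y},\qquad\frac{r_\nu}{N_\nu\omega_\nu}\le\frac2{\alpha_\nu}2^{-\bar\alpha_\nu}\le\frac2{\alpha_\nu}2^{-y}. \tag{3.9}$$
We claim that there is $\nu_0$ with the following property.

> **(P)** There are no $m+1$ indices $\nu\ge\nu_0$ whose intervals $I_\nu$ have a common point and whose values $\varphi_\nu$ differ pairwise by at least $1$.

Suppose that such indices are given, with common point $y$, and consider the $2m+2$ vectors $u_{W_\nu}(\pm\omega_\nu)$. Each has norm at least $c_dr_\nu$, since the two vectors of a block are complex conjugates. Let $u$ and $u'$ be two of them, with distinct frequencies $\xi=\pm\omega_\mu$ and $\xi'=\pm\omega_\nu$. Then $|\xi-\xi'|\ge\frac12\max\{\omega_\mu,\omega_\nu\}$. The frequencies are small, so $|e^{\mathrm i\xi}-e^{\mathrm i\xi'}|\ge\frac1\pi\max\{\omega_\mu,\omega_\nu\}$. Lemma 2.5 and (3.9) yield
$$\frac{|\langle u,u'\rangle|}{\|u\|\|u'\|}\le C\Big(\frac1{r_\mu}+\frac1{r_\nu}\Big)\Big(\frac{r_\mu}{N_\mu\omega_\mu}+\frac{r_\nu}{N_\nu\omega_\nu}\Big)\le\frac C{\alpha_{\nu_0}} .$$
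For large $\nu_0$, the Gram matrix of the normalized vectors is strictly diagonally dominant. We then have $2m+2>d$ linearly independent vectors in $\mathbb C^d$, which is impossible. This proves (P).

For $m=0$, property (P) is already a contradiction, so $m\ge1$. We enlarge $\nu_0$ so that $\frac32\alpha_\nu\le\bar\alpha_\nu\le2\nu$ for $\nu\ge\nu_0$.

**Step 3. Grouping the blocks.** Let $\nu_0\le\nu_1<\nu_2$. Form a graph on $\{\nu_1,\dots,\nu_2\}$ by joining $\mu$ and $\nu$ when $I_\mu\cap I_\nu\ne\emptyset$ and $|\varphi_\mu-\varphi_\nu|<1$. For a connected component, let $s$ and $t$ be its least and greatest indices. The union of its intervals is an interval, which we write as $[\alpha_s,q\alpha_s]$.

We first show that
$$|\varphi_t-\varphi_s|\le C\log t . \tag{3.10}$$
Every interval $I_\nu$ of the component contains one of the $O(\log t)$ powers of $3/2$ in $[1,2t]$. Fix such a power, and consider the values $\varphi_\nu$ of the intervals that contain it. By (P), a maximal $1$-separated subset of these values has at most $m$ elements. So they have at most $3m$ different integer parts. Thus $\lfloor\varphi_\nu\rfloor$ takes $O(\log t)$ values on the component. It changes by at most $1$ along an edge, and (3.10) follows.

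Again by (P), each point belongs to the intervals $[\alpha_s,q\alpha_s]$ of at most $m$ components. All these intervals lie in $[1,2\nu_2]$. On the other hand, the intervals $[s,t+1]$ cover $[\nu_1,\nu_2]$. Integrating both statements against $dy/y$, we obtain
$$\prod q\le(2\nu_2)^m,\qquad\prod\frac{t+1}s\ge\frac{\nu_2}{\nu_1},$$
where the products run over the components. Given $\nu_1$, choose $\nu_2$ so large that $(\nu_2/\nu_1)^{m+1/\nu_1}>(2\nu_2)^m$. Then some component satisfies
$$q\le\Big(\frac{t+1}s\Big)^{m+1/\nu_1}. \tag{3.11}$$

**Step 4. Passing to the limit.** Choose such a component for each $\nu_1$, and let $\nu_1\to\infty$. Then $t\ge s\to\infty$. By (3.7) and (3.10),
$$\frac t2-o(t)\le\varphi_t\le ps-\alpha_s+o(t). \tag{3.12}$$
So $t/s$ and $\alpha_s/s$ are bounded. Along a subsequence,
$$t/s\to K\ge1,\qquad\alpha_s/s\to b,\qquad0\le b\le p-K/2 .$$
By (3.11), $\limsup q\le K^m$. Since $q\ge\bar\alpha_s/\alpha_s$, (3.8) gives $K^m\ge2$. Moreover, $\alpha_t\ge\alpha_s$ and (3.12) give
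$$q\alpha_s\ge\bar\alpha_t\ge(1-o(1))\alpha_s+t-\varphi_t\ge(2-o(1))\alpha_s+t-ps-o(s).$$
Dividing by $s$ and taking limits, we find
$$K-p\le(K^m-2)b\le(K^m-2)(p-K/2).$$
This rearranges to $2p(K^m-1)\ge K^{m+1}$. Hence
$$\sigma=\frac1p\le\frac{2(1-K^{-m})}K\le\sigma_m,$$
contrary to the assumption $\sigma>\sigma_m$. ∎

*Proof of Theorem 3.4.* We use $m$ orthogonal planes, which take turns in holding the orbit of (1.2) away from the solution.

**Step 1. The operator.** Let $\chi(s)=\min\{\max\{s-1,0\},1\}$. Identify $\mathbb R^2$ with $\mathbb C$, and put $V(0)=0$ and
$$V(y)=\Big(\frac{3\chi(|y|)}{|y|}+\mathrm i\,\chi(|y|)^2\Big)y\qquad(y\ne0).$$
The map $V$ is continuous, and it is smooth with bounded derivative off the circles $|y|=1$ and $|y|=2$. In the polar frame, with $s=|y|$, the symmetric part of its derivative is
$$\begin{pmatrix}3\chi'&s\chi\chi'\\ s\chi\chi'&3\chi/s\end{pmatrix}.$$
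The diagonal entries are nonnegative. The determinant is $(\chi/s)(9-s^3\chi)\ge0$ for $1<s<2$ and is $0$ for $s<1$ and $s>2$. Integration along segments shows that $V$ is Lipschitz and monotone.

Let $K=(m+1)^{1/m}$, and put
$$\rho_j=\exp(j^2-K^j),\qquad\tau_j=\rho_j/\rho_{j-m}.$$
Then $\log\tau_j=-(1-K^{-m})K^j+O(j)$. By (1.6),
$$\tau_{j-1}^2=\exp\big(-\sigma_mK^j+O(j)\big). \tag{3.13}$$
The ratios $\rho_{j+1}/\rho_j$ and $\tau_{j+1}/\tau_j$ tend to $0$. Fix $j_0$ such that, for $j\ge j_0-m$, both ratios are at most $1/2$ and $\tau_j\le1$. For $l=1,\dots,m$, define
$$S_l(y)=\sum_{j\ge j_0,\ j\equiv l\ (\mathrm{mod}\ m)}\tau_j\rho_jV(y/\rho_j).$$
Since $\sum\tau_j<\infty$, each $S_l$ is Lipschitz and monotone. Let $S=S_1\oplus\dots\oplus S_m$ on $\mathbb C^m=\mathbb R^{2m}$. If $d$ is odd, let $S$ act as the identity on the last coordinate. The operator $B_1=S/\lambda$ is continuous and monotone, hence maximal monotone. With $A=I$ and $B_2=0$, we have $T=(I+S)^{-1}$.

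For $s=|y|>0$ write $S_l(y)=(P+\mathrm iQ)y/s$, where
$$P=3\sum_j\tau_j\rho_j\chi(s/\rho_j),\qquad Q=s\sum_j\tau_j\chi(s/\rho_j)^2$$
and the sums run over the same indices as in $S_l$. For $j\ge j_0$ with $j\equiv l \pmod m$, it follows that
$$|S_l(y)|\ge\tau_js\qquad\text{if } s\ge2\rho_j, \tag{3.14}$$
$$P\le6\tau_j\rho_j,\quad Q\le2\tau_js\qquad\text{if } s\le\rho_{j-m}. \tag{3.15}$$
In (3.15) we used that all terms with index below $j$ vanish. By (3.14), $\Omega=\{0\}$.

**Step 2. A lower bound for (1.2).** Suppose that all $m$ complex coordinates of $z_0$ are nonzero. For $0<s=|y|\le\rho_{j-m}$, (3.15) and $\rho_j=\tau_j\rho_{j-m}$ give
$$|y+S_l(y)|=\sqrt{(s+P)^2+Q^2}\le s+P+\frac{Q^2}{2s}\le s+8\tau_j^2\rho_{j-m}.$$
Let $s_n$ be the modulus of the $l$-th complex coordinate of $z_n$. Since $z_n=z_{n+1}+Sz_{n+1}$, either $s_{n+1}>\rho_{j-m}$ or $s_{n+1}\ge s_n-8\tau_j^2\rho_{j-m}$. For large $j$ we have $s_0\ge\rho_{j-m}$, and induction gives $s_n\ge(1-8n\tau_j^2)\rho_{j-m}$. Hence, for all large $j$,
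$$\|z_n\|\ge\rho_{j-m}/2\qquad\text{whenever } n\le n_j:=\tau_j^{-2}/16 . \tag{3.16}$$
For $n_{j-1}<n\le n_j$, (3.13) shows that $cK^j\le\log n\le CK^j$. Thus $\|z_n\|\ge n^{-C}$ for large $n$, and the orbit is slow.

**Step 3. An upper bound for Algorithm 1.** We have
$$\|x_{n+1}\|\le(1-\beta_n)\|x_n\|+\beta_n(\|a\|+\epsilon_n/\beta_n),$$
so $\{x_n\}$ is bounded. Put $\Delta_n=\|x_{n+1}-x_n\|$. As in [17], nonexpansiveness gives
$$\Delta_n\le\|w_n-w_{n-1}\|\le(1-\beta_n)\Delta_{n-1}+|\beta_n-\beta_{n-1}|\,\|a-x_{n-1}\|+\epsilon_n+\epsilon_{n-1}.$$
Therefore $(n+2)\Delta_n\le(n+1)\Delta_{n-1}+C/n$, and $\Delta_n=O(\log n/n)$. Consequently,
$$\|Sx_n\|=\|w_{n-1}-x_n\|\le C\beta_{n-1}+\Delta_{n-1}=O(\log n/n).$$
The indices $j-m+1,\dots,j$ represent all $m$ planes. Applying (3.14) with each of them, we obtain for all large $j$ and $n$
$$\|x_n\|\le C\Big(\rho_{j-m+1}+\frac{\log n}{n\tau_j}\Big). \tag{3.17}$$
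For odd $d$, the last coordinate is bounded by $\|Sx_n\|$ and is covered by the second term.

**Step 4. Comparison.** Let $1\le\sigma\le\sigma_m$. For large $n$, choose $j$ with $n_{j-1}<\lceil n^\sigma\rceil\le n_j$. Then $\log n\le CK^j$ and $1/n\le C\tau_{j-1}^{2/\sigma}$. By (3.13), (3.16) and (3.17),
$$\frac{\|x_n\|}{\|z_{\lceil n^\sigma\rceil}\|}\le C\Big(\frac{\rho_{j-m+1}}{\rho_{j-m}}+\frac{\log n}{n\rho_j}\Big)\le e^{-cK^j}+\exp\Big(-\Big(\frac{\sigma_m}\sigma-1\Big)K^j-j^2+O(j)\Big).$$
For $\sigma=\sigma_m$ the right side tends to $0$. For $\sigma=1$ it is $O(n^{-c})$, because $\sigma_m>1$ and $\log n\le CK^j$. ∎

## 4. Applications

In this section, we turn to the two special problems treated in [16]. For them, the restriction on the dimension in Theorem 3.3 disappears.

### 4.1. Split Feasibility Problem

Let $X\subset\mathbb R^d$ and $Y\subset H_2$ be nonempty closed convex sets. The *split feasibility problem* is:
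$$\text{Find } x^*\in X \text{ such that } Ax^*\in Y. \tag{4.1}$$
It is (1.1) for the normal cone operators of $X$ and $Y$, and $T=P_X(I-\gamma A^*(I-P_Y)A)$.

**Theorem 4.1.** *Let $d\ge1$, and suppose that (4.1) has a unique solution $x^*$. Let $0<\gamma\le1/\|A\|^2$, let $\{\beta_n\}$ satisfy (1.5), and let $\{z_n\}$ be a slow orbit. Then $F_1$ lies in a closed half-space whose boundary contains $x^*$.*

This is the case of Theorem 4.2 below in which $f$ and $g$ are the indicator functions of $X$ and $Y$.

### 4.2. Split Minimization Problem

Let $f$ on $\mathbb R^d$ and $g$ on $H_2$ be proper, lower semicontinuous and convex. With $B_1=\partial f$ and $B_2=\partial g$, problem (1.1) becomes
$$x^*\in\arg\min f\quad\text{and}\quad Ax^*\in\arg\min g. \tag{4.2}$$

**Theorem 4.2.** *Let $d\ge1$, and suppose that (4.2) has a unique solution $x^*$. Let $\lambda>0$ and $0<\gamma\le1/\|A\|^2$, let $\{\beta_n\}$ satisfy (1.5), and let $\{z_n\}$ be a slow orbit. Then $F_1$, and hence every $F_\sigma$, lies in a closed half-space whose boundary contains $x^*$.*

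*Proof.* Translate so that $x^*=0$, and suppose that (H) holds with $\sigma=1$. Normalize $\min f=\min g=0$, and put
$$h(x)=\gamma\min_{y\in H_2}\Big\{\lambda g(y)+\frac12\|Ax-y\|^2\Big\}.$$
The function $h$ is convex, and $\nabla h=\gamma A^*(I-J_\lambda^{\partial g})A$ is $1$-Lipschitz [4, Chapter 12]. So Lemma 2.2 applies with $U=T$, and $\Phi=\lambda f+h$ satisfies $\Phi\ge0=\Phi(0)$. Taking $w=z_n$, first with $v=z_n$ and then with $v=0$, we get
$$\Phi(z_{n+1})\le\Phi(z_n),\qquad2\Phi(z_{n+1})\le\|z_n\|^2-\|z_{n+1}\|^2 .$$

Let $W_\nu$ be a block from Lemma 3.7, with $\nu$ large. Let $n$ be its first index and $v$ its last point. Summing over the block gives $2(N_\nu-1)\Phi(v)\le4r_\nu^2$. By Lemma 2.2, condition (3.4) holds with $D=2\Phi(v)\le8r_\nu^2/N_\nu$. Lemma 3.6 and (3.6) now give
$$r_\nu\le\|v\|\le2\eta_nr_\nu+C\alpha_\nu^2r_\nu^2 .$$
This is impossible for large $\nu$, since $\eta_n\to0$ and $\alpha_\nu^2r_\nu=\alpha_\nu^22^{-\alpha_\nu}\to0$. ∎

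## 5. Examples

In this section, we give three examples that can be computed by hand. The first shows that the half-space in Theorems 3.3 and 4.2 cannot be replaced by a smaller closed set.

**Example 5.1.** Let $e$ be a unit vector of $\mathbb R^d$. Put $f(te)=t^3/3$ for $t\ge0$ and $f=+\infty$ elsewhere, and take $g=0$, $A=I$ and $\lambda=1$. Then $x^*=0$ and $Tw=te$, where $t\ge0$ solves $t+t^2=\max\{\langle w,e\rangle,0\}$. For $z_0=e$ we have $z_n=t_ne$ with
$$\frac1{t_{n+1}}-\frac1{t_n}=\frac{t_{n+1}}{t_n}\le1 .$$
So $t_n\ge1/(n+1)$, and the orbit is slow. For $n\ge2$, every run of Algorithm 1 satisfies
$$\|x_{n+1}\|\le\max\{\|x_n\|+\beta_n\langle a,e\rangle+\epsilon_n,\ 0\}.$$
If $\langle a,e\rangle<0$, then $x_n=0$ for all large $n$, because $\sum\beta_n=\infty$ and $\epsilon_n=o(\beta_n)$. Hence $F_\sigma$ contains an open half-space for every $\sigma$.

The next example isolates the effect of placing the anchor at the solution, as in [16, Example 5.1].

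**Example 5.2.** Let $a=x^*=0$, $\beta_n=1/(n+2)$ and $\epsilon_n=\beta_n^3$. Then
$$(n+2)\|x_{n+1}\|\le(n+1)\|x_n\|+(n+2)^{-2},$$
so $\|x_n\|=O(1/n)$ whatever the operators are.

Now take $f(x)=\|x\|^4/4$, $g=0$, $A=I$, $\lambda=1$, $\gamma=1/2$ and $z_0\ne0$. The norms $t_n=\|z_n\|$ satisfy $t_{n+1}+t_{n+1}^3=t_n$. This gives $t_{n+1}^{-2}-t_n^{-2}\le2$ and $t_n\ge cn^{-1/2}$. Hence $0\in F_1$. However, $T$ is odd, so $F_1=-F_1$, and Theorem 4.2 confines $F_1$ to a hyperplane. The gain observed at $a=0$ is lost for almost every anchor.

The last example shows that linearly convergent orbits have to be excluded from Theorems 3.3 and 4.1.

**Example 5.3.** In (4.1), let $d=2$, $A=I$, $\gamma=1/2$, $X=[0,\infty)\times\{0\}$ and $Y=\{y:y_1\le-|y_2|\}$. Then $x^*=0$ and $Tw=P_X\big(\frac12(w+P_Yw)\big)$. The orbit of $(1,0)$ is $z_n=(2^{-n},0)$.

The first coordinate of $w+P_Yw$ is negative at $(0,1)$, $(0,-1)$ and $(-1,0)$. So $T$ vanishes on an open cone containing these three points, and no closed half-plane contains this cone. For every anchor in the cone, the run with $x_0=x_1=0$ stays at $0$. Thus (3.1) fails for this orbit.

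## 6. Conclusion

In this article, we compared the modified inertial scheme of [16] with the unanchored iteration (1.2) on a fixed problem in $\mathbb R^d$. We assumed a unique solution, a slow orbit, a constant step size and weights satisfying (1.5). In this setting, an exponent $\sigma\ge1$ can be achieved for all anchors at once exactly when $\sigma\le\sigma_{\lfloor d/2\rfloor}$, so such a speed-up first occurs in dimension eight. For split feasibility and split minimization problems with $\gamma\le1/\|A\|^2$, it occurs in no finite dimension. The results concern the asymptotic order of the error. They do not cover constant-factor gains, variable step sizes, or weights with $\liminf n\beta_n=0$.
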